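\documentclass{article}

\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\title{Lost variance and mean square error of balanced truncation and singular perturbation approximation for linear systems with additive L\'evy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\expn}{\operatorname{e}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\trace}{\operatorname{tr}}

\newtheorem{defn}{Definition}[section]
\newtheorem{example}[defn]{Example}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{thm}[defn]{Theorem}

\begin{document}
\maketitle

\begin{abstract}
Balanced truncation (BT) and singular perturbation approximation (SPA) have been adapted by Redmann and Freitag to linear systems driven by square integrable L\'evy noise. The two reduced models lose exactly the same amount of stationary output variance. This work asks whether the lost variance determines the stationary mean square error, for systems that are stable and minimal. For BT it does, up to explicit factors that depend only on the Hankel singular values and that we show to be best possible. For SPA it does not, and the error can be arbitrarily larger than that of BT. We also write the error of any stable linear reduced model as a sum of two squares, which yields a lower bound of Eckart--Young type for $\mathcal H_2$-optimal model reduction. If consecutive Hankel singular values have ratio at most $q<1$, it follows that keeping the balanced states which contribute most variance is optimal up to a factor depending only on $q$.
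\end{abstract}

\paragraph{Keywords:} model order reduction, balanced truncation, singular perturbation approximation, L\'evy process, balanced gains, $\mathcal H_2$ error, Cauchy matrices.

\paragraph{AMS Subject Classifications}
Primary 93B11, 93A15, 93E03. Secondary 15A24, 41A20, 60G51.

\section{Introduction}

Sampling a large stochastic differential equation many times is expensive, and model order reduction (MOR) replaces it by a small equation driven by the same noise. Balanced truncation (BT) \cite{moore} and singular perturbation approximation (SPA) \cite{spa} are two standard methods for deterministic control systems, see \cite{antoulas}. Redmann and Freitag \cite{RF} carried both over to
\begin{equation}\label{sys}
dx(t)=Ax(t)dt+BdM(t),\quad x(0)=0,\quad y(t)=Cx(t).
\end{equation}
Here $A\in\R^{n\times n}$ is asymptotically stable, $B\in\R^{n\times m}$, $C\in\R^{p\times n}$, and $M$ is a square integrable L\'evy process with mean zero and covariance $\mathcal Q_M=\E[M(1)M^T(1)]$. The Gramians solve
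\[
AP+PA^T=-B\mathcal Q_MB^T,\quad A^TQ+QA=-C^TC.
\]
We assume throughout that $P,Q>0$. We use balanced coordinates, in which $P=Q=\Sigma=\diag(\sigma_1,\ldots,\sigma_n)$ contains the Hankel singular values (HSVs) $\sigma_1\geq\ldots\geq\sigma_n$.

A reduced order model (ROM) of dimension $r$ is a system
\begin{equation}\label{rom}
dx_r(t)=A_rx_r(t)dt+B_rdM(t),\quad x_r(0)=0,\quad y_r(t)=C_rx_r(t)
\end{equation}
with an asymptotically stable $A_r\in\R^{r\times r}$. We measure its error by
\[
\eps^2:=\sup_{t\geq0}\E\|y(t)-y_r(t)\|^2.
\]
Let $\sigma_r>\sigma_{r+1}$ and partition all matrices after the $r$th state. BT takes $(A_r,B_r,C_r)=(A_{11},B_1,C_1)$. The SPA of \cite{RF} takes
\begin{equation}\label{spadef}
(A_r,B_r,C_r)=(\bar A,B_1,\bar C),\quad \bar A=A_{11}-A_{12}A_{22}^{-1}A_{21},\quad \bar C=C_1-C_2A_{22}^{-1}A_{21}.
\end{equation}
Unlike the deterministic version, this model has no feedthrough term, leaves $B_1$ unchanged and is in general not balanced. Below, SPA always refers to (\ref{spadef}).

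The error bounds of \cite[Section 2.3]{RF} are exact expressions for $\eps$. Both have the form
\begin{equation}\label{rfform}
\eps^2=\delta^2+\text{cross term},\qquad \delta^2=\trace(\Sigma_2B_2\mathcal Q_MB_2^T).
\end{equation}
The cross term depends on the method and contains the solution of a Sylvester equation that couples the full and the reduced system. The leading term is shared, and it has a simple meaning. For both methods,
\[
\delta^2=\lim_{t\to\infty}\left(\E\|y(t)\|^2-\E\|y_r(t)\|^2\right)=\sum_{j>r}v_j,\qquad v_j:=\sigma_j\|Ce_j\|^2,
\]
see Proposition \ref{samevar}. So $\delta^2$ is the output variance that is lost in the reduction. In this paper we study the following question: \emph{if a ROM obtained by balancing reproduces the variance of the output, does it reproduce the output itself?}

\paragraph{Motivational example}
Let $M$ be a standard Wiener process and consider the system from \cite[Section 2.2]{RF},
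\begin{equation}\label{example}
A=-\begin{pmatrix}2&4/3&4/5\\4/3&1&2/3\\4/5&2/3&1/2\end{pmatrix},\quad B=C^T=\begin{pmatrix}4\\2\\1\end{pmatrix},\quad \Sigma=\diag(4,2,1).
\end{equation}
Its stationary output variance is $73$. For $r=2$ both ROMs have variance $72$, so that $\delta^2=1$. Nevertheless $\eps_{BT}^2\approx0.23$ and $\eps_{SPA}^2\approx21.4$.

\medskip

We show that the answer is positive for BT and negative for SPA. For BT we prove
\begin{equation}\label{mainintro}
\sum_{j>r}\kappa_j^{-2}v_j\leq\eps_{BT}^2\leq\sum_{j>r}\kappa_j^{2}v_j,\qquad
\kappa_j=\prod_{s\in\{\sigma_1,\ldots,\sigma_r\}}\frac{s+\sigma_j}{s-\sigma_j}
\end{equation}
in Theorem \ref{btbound}. For every list of distinct HSVs and all positive values $v_{r+1},\ldots,v_n$, neither side can be improved (Theorem \ref{sharp}). With the same data fixed, $\eps_{SPA}$ is unbounded (Theorem \ref{spafails}). If only one distinct HSV is discarded, we identify the additional term that governs SPA (Theorem \ref{spabound}).

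The lower bound in (\ref{mainintro}) comes from an identity that holds for all ROMs. It also shows that every ROM of dimension $r$ satisfies
\begin{equation}\label{eyintro}
\eps^2\geq\mu_{r+1}+\ldots+\mu_n,
\end{equation}
where $\mu_1\geq\ldots\geq\mu_n\geq 0$ are the eigenvalues of $-\Sigma(A+A^T)\Sigma$ (Theorem \ref{lower}). Suppose now that $\sigma_{j+1}\leq q\sigma_j$ for all $j$ and some $q<1$. Then the truncation which keeps the $r$ largest $v_j$ is within a factor $K(q)$ of the best ROM of dimension $r$ (Theorem \ref{nearopt}). This factor is independent of $n$, $r$, $m$ and $p$, and it tends to $1$ as $q\to0$.

Since $\eps$ is an $\mathcal H_2$ norm, these results apply to deterministic systems as well. In that setting (\ref{rfform}) is known for BT, see \cite[Lemma 7.13]{antoulas}. Later extensions such as \cite{BGP,RK} also contain the solution of a Sylvester equation. The importance of the numbers $v_j$ was recognised by Kabamba \cite{kabamba}, who introduced balanced gains, and by Davidson \cite{davidson}, and ranking balanced states by $v_j$ goes back to them. The triangle inequality gives $\eps\geq(\sum_jv_j)^{1/2}-(\sum_{j\leq r}v_j)^{1/2}$, but this is of order $\delta^2$ rather than $\delta$. The closest upper bound we know is due to Benner and Breiten \cite{BB}. For state space symmetric systems they show $\eps\leq\delta$, and they relate the $\mathcal H_2$ error to low rank approximation of the Gramian in an energy norm.

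Lower bounds for best $\mathcal H_2$ approximation of scalar functions on the disc were obtained by Baratchart, Chevillard and Qian. Their bound \cite[Theorem 4]{BCQ} involves the supremum norms of Hankel singular vectors and a factor $(r+1)^{-1/2}$. Lower bounds and sharpness for BT in the $\mathcal H_\infty$ norm are treated in \cite{OR,RDEG}. To our knowledge, (\ref{mainintro}), (\ref{eyintro}) and the resulting guarantee for the ranking by $v_j$ are new.

The paper is organised as follows. Section \ref{sec:bounds} contains the lower bounds for arbitrary ROMs and the error bounds for BT and SPA. In Section \ref{sec:extremal} we construct the extremal systems and compare truncation with the best ROM. We return to the example (\ref{example}) in Section \ref{sec:numerics}.

\section{Lost variance and error bounds for systems with additive L\'evy noise}\label{sec:bounds}

We first collect the properties of balanced realisations that we need. In Section \ref{sec:lower} we compare (\ref{sys}) with an arbitrary ROM, and in Section \ref{sec:btspa} we specialise to BT and SPA.

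We write $\langle X,Y\rangle=\trace(X^TY)$ and $\|\cdot\|_F$ for the associated norm, also for operators from $\R^n$ into a Hilbert space. By Ito's isometry, $\E\|y(t)-y_r(t)\|^2$ increases with $t$, and
\begin{equation}\label{h2}
\eps^2=\|h-h_r\|_{L^2}^2=\int_0^\infty\|h(t)-h_r(t)\|_F^2dt,
\end{equation}
where $h(t)=C\expn^{At}B\mathcal Q_M^{1/2}$ and $h_r(t)=C_r\expn^{A_rt}B_r\mathcal Q_M^{1/2}$. The stationary output variances are $\|h\|_{L^2}^2$ and $\|h_r\|_{L^2}^2$. From now on we write $B$ and $B_r$ for $B\mathcal Q_M^{1/2}$ and $B_r\mathcal Q_M^{1/2}$, so that
\begin{equation}\label{lyap}
A\Sigma+\Sigma A^T=-BB^T,\qquad A^T\Sigma+\Sigma A=-C^TC.
\end{equation}
Upper bounds for $\eps$ also bound the mean error $\sup_{t\in[0,T]}\E\|y(t)-y_r(t)\|$ considered in \cite{RF}. Our lower bounds concern the mean square error on the whole half line.

\subsection{Balanced realisations and lost variance}

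\paragraph{Symmetric and skew-symmetric part}
Let $b_j=B^Te_j$ and $c_j=Ce_j$, and define the vectors $u_j=(c_j,b_j)$ and $u_j^-=(-c_j,b_j)$ in $\R^{p+m}$. The diagonals of (\ref{lyap}) give $\|b_j\|^2=\|c_j\|^2=-2\sigma_ja_{jj}$. Hence
\begin{equation}\label{vj}
v_j=-2\sigma_j^2a_{jj},\qquad \|u_j\|^2=\|u_j^-\|^2=\frac{2v_j}{\sigma_j},\qquad \|h\|_{L^2}^2=\trace(C\Sigma C^T)=\sum_{j=1}^nv_j.
\end{equation}
We set $D=-(A+A^T)$. Adding and subtracting the equations in (\ref{lyap}) yields
\begin{equation}\label{symskew}
D_{ij}=\frac{u_i^Tu_j}{\sigma_i+\sigma_j},\qquad (\sigma_i-\sigma_j)(a_{ij}-a_{ji})=u_i^Tu_j^-.
\end{equation}
The first formula says that $D$ is the Gram matrix of the functions
\begin{equation}\label{fj}
f_j(\zeta)=u_j\expn^{-\sigma_j\zeta}\quad\text{in}\quad L^2([0,\infty);\R^{p+m}).
\end{equation}
In other words, $D=F^*F\geq0$ for the operator $F$ with $Fe_j=f_j$. The variable $\zeta$ is auxiliary and is not time. It turns the HSVs into decay rates, so that our estimates become statements about sums of exponentials.

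For a finite set $S\subset(0,\infty)$ we define
\[
\mathcal E_S=\Big\{\sum_{s\in S}g_s\expn^{-s\zeta}:\ g_s\in\R^{p+m}\Big\},\qquad \beta_S(z)=\prod_{s\in S}\frac{s-z}{s+z}.
\]
Note that $\beta_S(-z)=1/\beta_S(z)$. The next lemma is a classical consequence of Cauchy's determinant formula. A proof is included in Appendix \ref{app:cauchy}.

\begin{lem}\label{explem}
Let $u\in\R^{p+m}$.
\begin{itemize}
\item[(a)] If $z>0$, then $\dist_{L^2}(u\expn^{-z\zeta},\mathcal E_S)^2=\|u\|^2\beta_S(z)^2/(2z)$.
\item[(b)] If $z\in\R\setminus\{0\}$, $-z\notin S$ and $f=\sum_{s\in S}g_s\expn^{-s\zeta}$, then
\[
\Big|\sum_{s\in S}\frac{u^Tg_s}{s+z}\Big|^2\leq\|u\|^2\,\frac{1-\beta_S(z)^2}{2z}\,\|f\|_{L^2}^2.
\]
\end{itemize}
\end{lem}

\paragraph{Reduced models}
It is useful to allow other sets of retained states than the first $r$.

\begin{defn}
A set $\I\subset\{1,\ldots,n\}$ with $r$ elements, $1\leq r<n$, is admissible if $\sigma_i\neq\sigma_j$ for all $i\in\I$ and $j\notin\I$. For such a set we put $S_\I=\{\sigma_i:i\in\I\}$ and
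\[
\delta^2=\sum_{j\notin\I}v_j,\qquad \kappa_j=\frac{1}{|\beta_{S_\I}(\sigma_j)|}=\prod_{s\in S_\I}\frac{s+\sigma_j}{|s-\sigma_j|}\quad(j\notin\I).
\]
\end{defn}

\noindent A repeated HSV enters $\kappa_j$ only once. Given $\I$, block index $1$ refers to the states in $\I$ and block index $2$ to the others, and BT and SPA are defined as before. The usual choice is $\I=\{1,\ldots,r\}$.

Pernebo and Silverman \cite{PS} proved that $A_{11}$ and $A_{22}$ are asymptotically stable whenever $\Sigma_1$ and $\Sigma_2$ have no diagonal entry in common. The system $(A^{-1},A^{-1}B,CA^{-1})$ also satisfies (\ref{lyap}), and the left upper block of $A^{-1}$ is $\bar A^{-1}$. So $\bar A$ is asymptotically stable too, as observed in \cite{spa}. The following fact is implicit in the proofs in \cite{RF}.

\begin{prop}\label{samevar}
Let $\I$ be admissible. Then $\|h\|_{L^2}^2-\|h_r\|_{L^2}^2=\delta^2$ for both BT and SPA.
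\end{prop}
\begin{proof}
The left upper blocks of (\ref{lyap}) show that the BT model is balanced with Gramian $\Sigma_1$. For SPA let
\[
V=\begin{bmatrix}I\\-A_{22}^{-1}A_{21}\end{bmatrix},\quad\text{so that}\quad AV=\begin{bmatrix}\bar A\\0\end{bmatrix},\quad CV=\bar C.
\]
Multiplying the second equation in (\ref{lyap}) by $V^T$ from the left and $V$ from the right gives
\begin{equation}\label{spaobs}
\bar A^T\Sigma_1+\Sigma_1\bar A=-\bar C^T\bar C.
\end{equation}
Both ROMs thus have observability Gramian $\Sigma_1$ and input matrix $B_1$. Therefore $\|h_r\|_{L^2}^2=\trace(B_1^T\Sigma_1B_1)=\sum_{i\in\I}v_i$.
\end{proof}

\subsection{Lower bounds for arbitrary reduced models}\label{sec:lower}

Consider any ROM (\ref{rom}). Its function $h_r$ has a minimal balanced realisation $(\hat A,\hat B,\hat C)$ of some dimension $k\leq r$. We mark all objects that belong to this realisation by a hat. If $h_r=0$, then $k=0$ and the corresponding terms are absent. As in \cite{RF}, let $P_g=\int_0^\infty\expn^{At}B\hat B^T\expn^{\hat A^Tt}dt\in\R^{n\times k}$. Then
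\begin{equation}\label{mixed}
AP_g+P_g\hat A^T=-B\hat B^T,\qquad \eps^2=\sum_{j=1}^nv_j+\sum_{i=1}^k\hat v_i-2\langle C^T\hat C,P_g\rangle,
\end{equation}
where the second formula is the expansion of (\ref{h2}). It expresses a small number as a difference of large ones. We now rewrite it as a sum of two squares.

\begin{thm}\label{identity}
The error of every ROM satisfies
\[
\eps^2=\|F\Sigma-\hat FP_g^T\|_F^2+\|\hat F\hat\Sigma-FP_g\|_F^2.
\]
\end{thm}
\begin{proof}
The matrix $N=F^*\hat F$ has entries $u_j^T\hat u_i/(\sigma_j+\hat\sigma_i)$, and so
\[
\Sigma N+N\hat\Sigma=C^T\hat C+B\hat B^T.
\]
By (\ref{vj}) we have $\|F\Sigma\|_F^2=\trace(\Sigma D\Sigma)=\sum_jv_j$, and likewise $\|\hat F\hat\Sigma\|_F^2=\sum_i\hat v_i$. Expanding the two squares, we find that their sum is
\[
\sum_jv_j+\sum_i\hat v_i-2\langle\Sigma N+N\hat\Sigma,P_g\rangle+\langle DP_g+P_g\hat D,P_g\rangle.
\]
By the definition of $D$ and $\hat D$ and by (\ref{mixed}), the last term equals
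\[
-2\langle AP_g+P_g\hat A^T,P_g\rangle=2\langle B\hat B^T,P_g\rangle.
\]
The terms with $B\hat B^T$ cancel, and what remains is $\eps^2$ as given in (\ref{mixed}).
\end{proof}

\noindent The operator $\hat FP_g^T$ has rank at most $r$, and its range consists of exponential sums whose rates are HSVs of the ROM. Each of these two facts gives a lower bound in which $P_g$ no longer appears.

\begin{thm}\label{lower}
Consider a ROM of dimension $r<n$. Let $S$ and $\hat S$ be the sets of HSVs of the full system and of $(\hat A,\hat B,\hat C)$.
\begin{itemize}
\item[(a)] We have
\[
\eps^2\geq\sum_{j=1}^nv_j\,\beta_{\hat S}(\sigma_j)^2+\sum_{i=1}^k\hat v_i\,\beta_S(\hat\sigma_i)^2.
\]
\item[(b)] If $\mu_1\geq\ldots\geq\mu_n$ are the eigenvalues of $\Sigma D\Sigma=-\Sigma(A+A^T)\Sigma$, then
\[
\eps^2\geq\mu_{r+1}+\ldots+\mu_n.
\]
\end{itemize}
\end{thm}
\begin{proof}
The $j$th column of $F\Sigma$ is $\sigma_jf_j$, and all columns of $\hat FP_g^T$ lie in $\mathcal E_{\hat S}$. Lemma \ref{explem} (a) and (\ref{vj}) yield
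\[
\|F\Sigma-\hat FP_g^T\|_F^2\geq\sum_j\sigma_j^2\dist_{L^2}(f_j,\mathcal E_{\hat S})^2=\sum_jv_j\,\beta_{\hat S}(\sigma_j)^2.
\]
The second square in Theorem \ref{identity} is treated in the same way, which proves (a).

The squared singular values of $F\Sigma$ are the eigenvalues of $\Sigma F^*F\Sigma=\Sigma D\Sigma$. By the Eckart--Young theorem, the squared Frobenius distance from $F\Sigma$ to any operator of rank at most $r$ is at least $\sum_{j>r}\mu_j$. This proves (b).
\end{proof}

The numbers $v_j$ are the diagonal entries of $\Sigma D\Sigma$. So the eigenvalues $\mu_j$ form a second decomposition of the output variance, and no ROM has a squared error below their tail. The constant $1$ in (b) cannot be increased. Indeed, if $A$, $B$ and $C$ are diagonal, then so is $\Sigma D\Sigma$, and removing the $n-r$ states with the smallest $v_j$ gives equality.

\subsection{Error bounds for BT and SPA}\label{sec:btspa}

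We can now answer the question of the introduction for BT.

\begin{thm}\label{btbound}
Let $\I$ be admissible. Then
\[
\sum_{j\notin\I}\kappa_j^{-2}v_j\leq\eps_{BT}^2\leq\sum_{j\notin\I}\kappa_j^{2}v_j.
\]
If in addition $A_{21}=A_{12}^T$, then $\eps_{BT}\leq\delta$.
\end{thm}
\begin{proof}
The BT model is balanced with Gramian $\Sigma_1$, so $\hat S=S_\I$. The lower bound is therefore Theorem \ref{lower} (a).

For the upper bound we set
\[
E=\begin{bmatrix}\Sigma_1\\0\end{bmatrix},\qquad Y=\begin{bmatrix}Y_1\\Y_2\end{bmatrix}=P_g-E.
\]
The first block columns of the two equations in (\ref{lyap}) read
\begin{equation}\label{cols}
AE+EA_{11}^T+\begin{bmatrix}0\\\Sigma_2A_{12}^T\end{bmatrix}=-BB_1^T,\qquad
A^TE+EA_{11}+\begin{bmatrix}0\\\Sigma_2A_{21}\end{bmatrix}=-C^TC_1.
\end{equation}
Subtracting the first of these from the Sylvester equation in (\ref{mixed}) gives
\begin{equation}\label{yeq}
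AY+YA_{11}^T=\begin{bmatrix}0\\\Sigma_2A_{12}^T\end{bmatrix}.
\end{equation}
Since $\langle C^TC_1,E\rangle=\sum_{i\in\I}v_i$, formula (\ref{mixed}) becomes $\eps_{BT}^2=\delta^2-2\langle C^TC_1,Y\rangle$. We insert the second equation of (\ref{cols}). By (\ref{yeq}) we have $\langle A^TE+EA_{11},Y\rangle=\langle E,AY+YA_{11}^T\rangle=0$, and so
\begin{equation}\label{btformula}
\eps_{BT}^2=\delta^2+2\langle\Sigma_2A_{21},Y_2\rangle.
\end{equation}
This is the representation from \cite{antoulas,RF}.

Next we take the inner product of (\ref{yeq}) with $2Y$, which gives
\[
2\langle\Sigma_2A_{12}^T,Y_2\rangle+\langle DY,Y\rangle+\langle YD_{11},Y\rangle=0.
\]
Subtracting this from (\ref{btformula}), we obtain
\begin{equation}\label{btskew}
\eps_{BT}^2=\delta^2+2\langle\Sigma_2(A_{21}-A_{12}^T),Y_2\rangle-\langle DY,Y\rangle-\langle YD_{11},Y\rangle.
\end{equation}
Because $D\geq0$, the last two inner products are nonnegative. This settles the case $A_{21}=A_{12}^T$.

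In general, let $\phi_j=\sum_{i\in\I}Y_{ji}f_i\in\mathcal E_{S_\I}$. Then $\langle YD_{11},Y\rangle=\sum_{j=1}^n\|\phi_j\|_{L^2}^2$. With (\ref{symskew}), equation (\ref{btskew}) implies
\[
\eps_{BT}^2\leq\delta^2+\sum_{j\notin\I}\left(2\sigma_j\Big|\sum_{i\in\I}\frac{Y_{ji}\,u_i^Tu_j^-}{\sigma_i-\sigma_j}\Big|-\|\phi_j\|_{L^2}^2\right).
\]
We apply Lemma \ref{explem} (b) with $f=\phi_j$, $u=u_j^-$ and $z=-\sigma_j$. By (\ref{vj}) it yields
\[
\sigma_j^2\Big|\sum_{i\in\I}\frac{Y_{ji}\,u_i^Tu_j^-}{\sigma_i-\sigma_j}\Big|^2
\leq\sigma_j^2\,\frac{2v_j}{\sigma_j}\,\frac{\kappa_j^2-1}{2\sigma_j}\,\|\phi_j\|_{L^2}^2=(\kappa_j^2-1)v_j\|\phi_j\|_{L^2}^2.
\]
Since $2ab-b^2\leq a^2$, the $j$th summand is at most $(\kappa_j^2-1)v_j$. Adding $\delta^2=\sum_{j\notin\I}v_j$ completes the proof.
\end{proof}

The last assertion recovers, for BT, the symmetric case of \cite{BB}. For the usual choice $\I=\{1,\ldots,r\}$ we have $\kappa_j\leq\kappa_{r+1}$ for all $j>r$, and hence
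\begin{equation}\label{simple}
\kappa_{r+1}^{-1}\,\delta\leq\eps_{BT}\leq\kappa_{r+1}\,\delta.
\end{equation}
This requires only $\sigma_1,\ldots,\sigma_{r+1}$ and $\delta^2=\trace(C\Sigma C^T)-\trace(C_1\Sigma_1C_1^T)$. The factor does not depend on how many states are discarded or on how slowly their HSVs decay.

For SPA a second quantity enters, namely
\[
\eta^2=\trace\left((C_1-\bar C)\Sigma_1(C_1-\bar C)^T\right).
\]
It is the stationary variance of $(C_1-\bar C)x_1$, and so it measures how much SPA changes the output matrix.

\begin{thm}\label{spabound}
Let $\I$ be admissible and suppose that $\Sigma_2=\sigma I$, so that all $\kappa_j$ have the same value $\kappa$. Then
\[
\kappa^{-2}(\delta^2+\eta^2)\leq\eps_{SPA}^2\leq\kappa^2(\delta^2+\eta^2).
\]
In particular, $\eps_{BT}\leq\kappa^2\eps_{SPA}$.
\end{thm}
\begin{proof}
We set
\[
K=A_{12}A_{22}^{-1},\quad L=A_{21}^TA_{22}^{-T},\quad \tilde C=C_2A_{22}^{-1},\quad \tilde B=A_{22}^{-1}B_2,\quad \bar B=B_1-KB_2.
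\]
Multiply the second equation in (\ref{lyap}) by $V^T$ from the left, take the second block column, and multiply it by $A_{22}^{-1}$ from the right. This gives the first of the relations
\begin{equation}\label{kl}
\Sigma_1K-\sigma L=-\bar C^T\tilde C,\qquad \Sigma_1L-\sigma K=-\bar B\tilde B^T.
\end{equation}
The second follows in the same way from the dual system $(A^T,C^T,B^T)$. By (\ref{spaobs}) and its dual, $(\bar A,\bar B,\bar C)$ is balanced with Gramian $\Sigma_1$. Let $\bar u_i$, $\bar f_i$ and $\bar D$ belong to this system. The right lower blocks of (\ref{lyap}) give
\begin{equation}\label{samenorm}
\tilde C^T\tilde C=-\sigma(A_{22}^{-1}+A_{22}^{-T})=\tilde B\tilde B^T.
\end{equation}

Fix a unit vector $e_l\in\R^m$ and consider the deterministic functions
\[
\begin{bmatrix}x_1\\x_2\end{bmatrix}=\expn^{At}Be_l,\qquad \xi=x_1-\expn^{\bar At}B_1e_l,\qquad w=A_{21}x_1+A_{22}x_2.
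\]
They decay exponentially and satisfy
\[
\dot\xi=\bar A\xi+Kw,\qquad \xi(0)=0,\qquad (h-h_r)e_l=\tilde Cw+\bar C\xi.
\]
The derivatives of $\xi^T\Sigma_1\xi$ and $\xi^T\xi$ integrate to zero over $[0,\infty)$. Hence
\[
\int\|\bar C\xi\|^2dt=2\int\xi^T\Sigma_1Kw\,dt,\qquad \int\xi^T\bar D\xi\,dt=2\int\xi^TKw\,dt.
\]
Let $\Delta=\int(\|\tilde Cw+\bar C\xi\|^2-\|\tilde Cw\|^2)dt$. The first identity and (\ref{kl}) give $\Delta=2\sigma\int\xi^TLw\,dt$. The second then shows that, for either sign,
\begin{equation}\label{pm}
\pm\Delta=\sigma\int\left(2\xi^T(K\pm L)w-\xi^T\bar D\xi\right)dt.
\end{equation}
Adding and subtracting the relations in (\ref{kl}), we obtain
\[
\xi^T(K\pm L)w=\sum_{i\in\I}\frac{\xi_i\,\bar u_i^T\omega_\pm}{\sigma_i\mp\sigma},\qquad \omega_\pm=(-\tilde Cw,\mp\tilde B^Tw).
\]
By (\ref{samenorm}) we have $\|\omega_\pm\|^2=2\|\tilde Cw\|^2$. For fixed $t$, Lemma \ref{explem} (b) with $f=\sum_i\xi_i\bar f_i$ and $z=\mp\sigma$ yields
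\[
|\xi^T(K\pm L)w|^2\leq\sigma^{-1}|\kappa^{\pm2}-1|\,\|\tilde Cw\|^2\,\xi^T\bar D\xi.
\]
So (\ref{pm}) implies $\pm\Delta\leq|\kappa^{\pm2}-1|\int\|\tilde Cw\|^2dt$, that is,
\[
\kappa^{-2}\int\|\tilde Cw\|^2dt\leq\int\|(h-h_r)e_l\|^2dt\leq\kappa^2\int\|\tilde Cw\|^2dt.
\]
Finally, $\tilde Cw=(C_1-\bar C)x_1+C_2x_2$. Since the reachability Gramian is $\Sigma$, the sum of $\int\|\tilde Cw\|^2dt$ over $l=1,\ldots,m$ equals $\eta^2+\delta^2$. This proves the two bounds. Together with Theorem \ref{btbound} they give $\eps_{BT}\leq\kappa\delta\leq\kappa^2\eps_{SPA}$.
\end{proof}

\section{Extremal systems and near-optimal truncation}\label{sec:extremal}

The factors $\kappa_j$ are close to $1$ if the HSVs are well separated. They are large if retained HSVs lie close to $\sigma_j$, as happens when the decay is slow. In Section \ref{sec:sharp} we show that this cannot be avoided, and that no such factors exist for SPA. In Section \ref{sec:opt} we combine the upper and lower bounds of Section \ref{sec:bounds}.

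\subsection{Sharpness for BT and failure for SPA}\label{sec:sharp}

We fix distinct numbers $\sigma_1,\ldots,\sigma_n>0$, a nonempty proper subset $\I$ of the indices, and numbers $v_j>0$ for $j\notin\I$. For $\theta\in\{1,-1\}$ and $\tau>0$ we define a system with $m=p=1$ by
\begin{equation}\label{family}
a_{kl}=-\frac{b_kb_l}{\theta_k\theta_l\sigma_k+\sigma_l},\quad c_k=\theta_kb_k,\quad
(\theta_k,b_k)=\begin{cases}(1,\tau),&k\in\I,\\(\theta,\sqrt{v_k/\sigma_k}),&k\notin\I.\end{cases}
\end{equation}
This is the balanced canonical form of \cite{ober}, see also \cite[(7.24)]{antoulas}, and (\ref{lyap}) can be checked entry by entry. The functions $f_k$ are linearly independent, so $D>0$ and $A$ is asymptotically stable. The HSVs and the discarded variances $v_j$ are the prescribed ones for all $\theta$ and $\tau$. Increasing $\tau$ makes the retained states faster than the discarded ones. The next result is proved in Appendix \ref{app:sharp}.

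\begin{thm}\label{sharp}
For the systems (\ref{family}) we have
\[
\lim_{\tau\to\infty}\eps_{BT}^2=\sum_{j\notin\I}\kappa_j^{-2\theta}v_j.
\]
Hence, for given distinct HSVs and given $v_j>0$, $j\notin\I$, the two bounds in Theorem \ref{btbound} are the infimum and the supremum of $\eps_{BT}^2$.
\end{thm}

\noindent The same systems answer our question for SPA.

\begin{thm}\label{spafails}
For the systems (\ref{family}) with $\theta=1$ there is a constant $d>0$, independent of $\tau$, such that
\[
\eps_{BT}\leq\delta\quad\text{and}\quad\eps_{SPA}\geq\tau d-\delta.
\]
Hence $\eps_{SPA}$ and $\eps_{SPA}/\eps_{BT}$ cannot be bounded in terms of the HSVs and the discarded variances, even if $A=A^T$ and $C=B^T$.
\end{thm}
\begin{proof}
Since $A$ is symmetric, Theorem \ref{btbound} gives $\eps_{BT}\leq\delta$. The matrices $A_{11}$ and $\bar A$ are proportional to $\tau^2$, while $B_1$, $C_1$ and $\bar C$ are proportional to $\tau$. For both methods the function $h_r$ therefore has the form $\tau^2g(\tau^2t)$ with $g$ independent of $\tau$. It follows that $\|h_{BT}-h_{SPA}\|_{L^2}=\tau d$ for some $d\geq0$, and the triangle inequality gives the stated bound.

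Suppose that $d=0$. The BT model is minimal and the SPA model has the same dimension, so $\bar A$ is similar to $A_{11}$. However, $A_{22}$ is negative definite and $A_{21}=A_{12}^T\neq0$. Thus $\trace\bar A-\trace A_{11}=-\trace(A_{21}^TA_{22}^{-1}A_{21})>0$, a contradiction.
\end{proof}

In this family $\|h\|_{L^2}^2=\tau^2\sum_{i\in\I}\sigma_i+\delta^2$. As $\tau\to\infty$, the fraction of the variance lost by SPA tends to zero, but its relative error does not.

\subsection{Comparison with the best reduced model}\label{sec:opt}

Let $\eps_{opt}$ be the infimum of $\eps$ over all ROMs (\ref{rom}) of dimension $r$, where $1\leq r<n$. For distinct HSVs we define
\[
\Pi=\max_j\prod_{i\neq j}\frac{\sigma_i+\sigma_j}{|\sigma_i-\sigma_j|},\qquad
\Gamma=\left(\frac{2\sqrt{\sigma_i\sigma_j}}{\sigma_i+\sigma_j}\right)_{i,j=1,\ldots,n}.
\]

\begin{thm}\label{nearopt}
Let the HSVs be distinct, and let $\I$ consist of $r$ indices with the largest values $v_j$. Then
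\begin{equation}\label{chain}
\Pi^{-1}\|\Gamma\|_2^{-1/2}\,\delta\leq\eps_{opt}\leq\eps_{BT}\leq\Pi\,\delta.
\end{equation}
If $\sigma_{j+1}\leq q\sigma_j$ for $j=1,\ldots,n-1$ and some $q<1$, then
\[
\eps_{BT}\leq K(q)\,\eps_{opt},\qquad
K(q)=\left(1+\sum_{k\geq1}\frac{4q^{k/2}}{1+q^k}\right)^{1/2}\prod_{k\geq1}\left(\frac{1+q^k}{1-q^k}\right)^4.
\]
\end{thm}
\begin{proof}
We have $\kappa_j\leq\Pi$, so the last inequality in (\ref{chain}) follows from Theorem \ref{btbound}.

By (\ref{symskew}), $\Sigma D\Sigma$ is the entrywise product of $\Gamma$ with the Gram matrix of the vectors $\sqrt{\sigma_j/2}\,u_j$. This Gram matrix has diagonal $v_1,\ldots,v_n$. Let $\gamma>0$ be the smallest eigenvalue of $\Gamma$. The Schur product theorem, applied to $\Gamma-\gamma I\geq0$, gives
\[
\Sigma D\Sigma\geq\gamma\diag(v_1,\ldots,v_n).
\]
By the choice of $\I$, the $n-r$ smallest eigenvalues of the right hand side sum to $\gamma\delta^2$. Monotonicity of eigenvalues and Theorem \ref{lower} (b) now yield $\eps_{opt}^2\geq\gamma\delta^2$.

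The inversion formula (\ref{cauchyinv}) shows that $\Gamma^{-1}=J\Gamma J$ for a diagonal matrix $J$ with $\|J\|_2=\Pi$. Hence $\gamma^{-1}\leq\Pi^2\|\Gamma\|_2$, which proves (\ref{chain}).

Under the decay assumption, the smaller of $\sigma_i$ and $\sigma_j$ is at most $q^{|i-j|}$ times the larger. For fixed $j$, each value of $|i-j|$ occurs at most twice. Bounding $\|\Gamma\|_2$ by the largest row sum, we get
\[
\Pi\leq\prod_{k\geq1}\left(\frac{1+q^k}{1-q^k}\right)^2,\qquad \|\Gamma\|_2\leq1+\sum_{k\geq1}\frac{4q^{k/2}}{1+q^k}.
\]
By (\ref{chain}), $\eps_{BT}\leq\Pi^2\|\Gamma\|_2^{1/2}\eps_{opt}\leq K(q)\eps_{opt}$.
\end{proof}

Under the decay assumption, the value of the nonconvex problem of $\mathcal H_2$-optimal MOR can thus be read off, up to a constant, by sorting the numbers $v_j$. We have $K(q)\to1$ as $q\to0$ and $K(1/10)<4.1$, whereas $K(q)$ grows rapidly as $q\to1$. If the $r$ largest $v_j$ belong to the $r$ largest HSVs, the theorem applies to the usual BT, and in particular $\eps_{BT}\leq K(q)\eps_{SPA}$. Some separation of the HSVs is necessary, as the next example shows.

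\begin{example}
Let $n=2$, $B=C^T=(1,1)^T$ and $a_{kl}=-1/(\sigma_k+\sigma_l)$, with $\sigma_2=1$ and $\sigma_1\downarrow1$. Then $h(t)\to2\expn^{-t}$ pointwise, and $\|h\|_{L^2}^2=\sigma_1+\sigma_2$ tends to $2=\|2\expn^{-t}\|_{L^2}^2$. So the convergence also holds in $L^2$, and $\eps_{opt}\to0$ for $r=1$. Either truncation has error at least $\|h\|_{L^2}-\|h_r\|_{L^2}$, which tends to $\sqrt2-1$.
\end{example}

\section{Numerical example}\label{sec:numerics}

We return to (\ref{example}), for which $(v_1,v_2,v_3)=(64,8,1)$. The transfer function is
\[
G(s)=\frac{21s^2+\frac{33}{5}s+\frac{14}{225}}{s^3+\frac72s^2+\frac{287}{450}s+\frac1{225}},
\]
and $\Sigma D\Sigma$ has the characteristic polynomial $\mu^3-73\mu^2+\frac{18184}{225}\mu-\frac{512}{225}$. A ROM with $h_r(t)=\sum_k\alpha_k\expn^{-\nu_kt}$ has the squared error
\[
\eps^2=73-2\sum_k\alpha_kG(\nu_k)+\sum_{k,l}\frac{\alpha_k\alpha_l}{\nu_k+\nu_l}.
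\]
Table \ref{tab} lists this value for BT, for SPA and for the two fitted models
\[
h_r(t)=20.26\expn^{-2.86t}\quad(r=1),\qquad h_r(t)=20.21\expn^{-3.29t}+0.77\expn^{-0.16t}\quad(r=2).
\]

\begin{table}[h!]
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
&$r=1$&$r=2$\\
\hline\hline
Lower bound for all ROMs, Theorem \ref{lower} (b)&1.124&0.0289\\
$\eps^2$ of the fitted model&1.260&0.0334\\
\hline
Lower bound for BT, Theorem \ref{btbound}&1.249&0.0400\\
$\eps_{BT}^2$&3.306&0.2297\\
Lost variance $\delta^2$&9&1\\
General upper bound for BT, Theorem \ref{btbound}&74.78&25\\
\hline
$\eps_{SPA}^2$&77.83&21.38\\
\hline
\end{tabular}
\caption{Squared errors and bounds for the system (\ref{example}), rounded.}\label{tab}
\end{center}
\end{table}

The first two rows certify that the errors $\eps$ of the fitted models are within $6\%$ and $8\%$ of the global optimum. Since $A$ is symmetric, $\delta^2$ is itself an upper bound for BT, and the general upper bound is pessimistic here. For $r=2$, Theorem \ref{spabound} applies with $\eta^2=3104/225\approx13.8$. This term is much larger than $\delta^2=1$ and is of the size of the observed SPA error.

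\section{Conclusions}

We have studied whether the lost output variance, which is the same for BT and SPA, determines the stationary mean square error for stable minimal systems with additive L\'evy noise. For BT it does, up to factors that depend only on the HSVs, and for distinct HSVs these factors are best possible. For SPA no upper bound of this kind exists. An identity for the error of an arbitrary ROM led to a lower bound in terms of the eigenvalues of $-\Sigma(A+A^T)\Sigma$. It implies that ranking balanced states by variance is optimal up to a factor $K(q)$ when consecutive HSVs have ratio at most $q<1$. Our two-sided estimate for SPA covers the removal of one distinct HSV, and we do not have a corresponding estimate for several.

\appendix

\section{Cauchy matrices and sums of exponentials}\label{app:cauchy}

For real numbers $s_1,\ldots,s_k$ with $s_i+s_l\neq0$ for all $i,l$, Cauchy's formula states that
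\begin{equation}\label{cauchydet}
\det\left(\frac1{s_i+s_l}\right)_{i,l}=\prod_i\frac1{2s_i}\prod_{i<l}\left(\frac{s_i-s_l}{s_i+s_l}\right)^2.
\end{equation}
Now let $S=\{s_1,\ldots,s_k\}$ consist of distinct positive numbers. The matrix $H=(1/(s_i+s_l))_{i,l}$ is the Gram matrix of the functions $\expn^{-s_i\zeta}$, so it is positive definite. Its inverse is given by
\begin{equation}\label{cauchyinv}
(H^{-1})_{il}=\frac{4s_is_l\,\pi_i\pi_l}{s_i+s_l},\qquad \pi_i=\prod_{l\neq i}\frac{s_i+s_l}{s_i-s_l},
\end{equation}
see \cite{schechter}. Let $\psi(z)=(1/(s_i+z))_i\in\R^k$ for real $z\neq0$ with $-z\notin S$. We apply (\ref{cauchydet}) with the additional node $s_{k+1}=z$ and divide by $\det H$. The quotient equals $\beta_S(z)^2/(2z)$, and it is also the Schur complement $\frac1{2z}-\psi(z)^TH^{-1}\psi(z)$. Hence
\begin{equation}\label{schur}
\psi(z)^TH^{-1}\psi(z)=\frac{1-\beta_S(z)^2}{2z}.
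\end{equation}

\begin{proof}[Proof of Lemma \ref{explem}]
For $z>0$ the above Schur complement is the squared distance from $\expn^{-z\zeta}$ to the span of the $\expn^{-s_i\zeta}$. Applying this to each component gives (a).

For (b) we set $\alpha_i=u^Tg_{s_i}$. The Cauchy--Schwarz inequality gives
\[
|\alpha^T\psi(z)|^2\leq(\alpha^TH\alpha)\,(\psi(z)^TH^{-1}\psi(z)).
\]
Since $\alpha^TH\alpha=\|u^Tf\|_{L^2}^2\leq\|u\|^2\|f\|_{L^2}^2$, the claim follows from (\ref{schur}).
\end{proof}

\section{Proof of Theorem \ref{sharp}}\label{app:sharp}

We use $H$ and $\psi$ from Appendix \ref{app:cauchy} with $S=S_\I$. Let $W$ be the matrix with rows $b_j\psi(\theta\sigma_j)^T$, $j\notin\I$. Then (\ref{family}) gives
\[
A_{11}=-\tau^2H,\qquad A_{21}=-\tau W,\qquad A_{12}=-\theta\tau W^T,
\]
and $H$, $W$ and $A_{22}$ do not depend on $\tau$. In the unknowns $Z_1=\tau^2Y_1$ and $Z_2=\tau Y_2$, equation (\ref{yeq}) becomes
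\[
HZ_1+Z_1H+\theta W^TZ_2=0,\qquad Z_2H+\tau^{-2}(WZ_1-A_{22}Z_2)=\theta\Sigma_2W.
\]
If $\tau^{-2}$ is replaced by $0$, this linear system is block triangular, and it is nonsingular because $H>0$. Its solution therefore converges as $\tau\to\infty$, with $Z_2\to\theta\Sigma_2WH^{-1}$. By (\ref{btformula}) and (\ref{schur}),
\begin{align*}
\eps_{BT}^2=\delta^2-2\langle\Sigma_2W,Z_2\rangle\ \longrightarrow\ &\delta^2-2\theta\sum_{j\notin\I}\sigma_j^2b_j^2\,\psi(\theta\sigma_j)^TH^{-1}\psi(\theta\sigma_j)\\
&=\delta^2-\sum_{j\notin\I}v_j\left(1-\beta_{S_\I}(\theta\sigma_j)^2\right)=\sum_{j\notin\I}\kappa_j^{-2\theta}v_j.
\end{align*}
The choices $\theta=1$ and $\theta=-1$ give the lower and the upper bound of Theorem \ref{btbound}, respectively. \qed

\begin{thebibliography}{99}

\bibitem{antoulas} A.~C. Antoulas. \emph{Approximation of Large-Scale Dynamical Systems}. SIAM, Philadelphia, 2005.

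\bibitem{BCQ} L.~Baratchart, S.~Chevillard, and T.~Qian. Minimax principle and lower bounds in $H^2$-rational approximation. \emph{J. Approx. Theory}, 206:17--47, 2016. arXiv:1501.01161.

\bibitem{BB} P.~Benner and T.~Breiten. On optimality of approximate low rank solutions of large-scale matrix equations. \emph{Systems Control Lett.}, 67:55--64, 2014.

\bibitem{BGP} P.~Benner, P.~Goyal, and I.~Pontes Duff. Gramians, energy functionals and balanced truncation for linear dynamical systems with quadratic outputs. arXiv:1909.04597, 2019.

\bibitem{davidson} A.~M. Davidson. Balanced systems and model reduction. \emph{Electron. Lett.}, 22:531--532, 1986.

\bibitem{kabamba} P.~T. Kabamba. Balanced gains and their significance for $L^2$ model reduction. \emph{IEEE Trans. Automat. Control}, 30:690--693, 1985.

\bibitem{spa} Y.~Liu and B.~D.~O. Anderson. Singular perturbation approximation of balanced systems. \emph{Internat. J. Control}, 50:1379--1405, 1989.

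\bibitem{moore} B.~C. Moore. Principal component analysis in linear systems: controllability, observability, and model reduction. \emph{IEEE Trans. Automat. Control}, 26:17--32, 1981.

\bibitem{ober} R.~J. Ober. Balanced realizations: canonical form, parametrization, model reduction. \emph{Internat. J. Control}, 46:643--670, 1987.

\bibitem{OR} M.~R. Opmeer and T.~Reis. A lower bound for the balanced truncation error for MIMO systems. \emph{IEEE Trans. Automat. Control}, 60:2207--2212, 2015.

\bibitem{PS} L.~Pernebo and L.~M. Silverman. Model reduction via balanced state space representations. \emph{IEEE Trans. Automat. Control}, 27:382--387, 1982.

\bibitem{RF} M.~Redmann and M.~A. Freitag. Balanced truncation and singular perturbation approximation model order reduction for stochastically controlled linear systems. arXiv:1611.05494, 2016.

\bibitem{RK} M.~Redmann and P.~K\"urschner. An output error bound for time-limited balanced truncation. \emph{Systems Control Lett.}, 121:1--6, 2018.

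\bibitem{RDEG} S.~Reiter, T.~Damm, M.~Embree, and S.~Gugercin. On the balanced truncation error bound and sign parameters from arrowhead realizations. arXiv:2011.07170, 2020.

\bibitem{schechter} S.~Schechter. On the inversion of certain matrices. \emph{Math. Tables Aids Comput.}, 13:73--77, 1959.

\end{thebibliography}

\end{document}
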